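# On the linearization of generalized equations: a sharp bound on the defect of nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized equations governed by the regular normal cone to a metrically subregular system of $C^2$ inequalities. Gfrerer and Outrata computed the regular coderivative of the solution map under a nonconvex nondegeneracy condition and metric subregularity of the whole equation. We show that the second assumption, which does not follow from the first, can be omitted whenever the tangent cone to the parameter set is a tent, as it is for convex sets. If this cone is also semialgebraic and the linearized equation is metrically regular, then the formula for the graphical derivative and M-stationarity remain valid when nondegeneracy fails by one or two dimensions. The bound two is sharp: the Hopf map yields a counterexample with defect three and a nonconvex parameter set. For convex parameter sets, no bound on the defect is needed under constant directional multipliers or along 2-nondegenerate directions.

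*Key words:* generalized equation; graphical derivative; regular coderivative; nondegeneracy; topological degree; MPEC

## 1. Introduction.

First-order analysis of an equilibrium problem replaces the problem by its linearization, and this step needs a qualification condition. We examine it for the generalized equation (GE)

$$0\in F(x,y)+\hat N_\Gamma(y),\qquad x\in C,\qquad \Gamma=\{y\in\mathbb R^m\mid q(y)\le 0\},\tag{1}$$

where $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is $C^1$, $q:\mathbb R^m\to\mathbb R^l$ is $C^2$, and $C$ is closed. Let $S$ be the solution map, let $(\bar x,\bar y)\in\operatorname{gph}S$, and put $\bar y^*=-F(\bar x,\bar y)$. Every tangent $(h,v)$ to $\operatorname{gph}S$ at this point satisfies

$$0\in\nabla_xF\,h+\nabla_yF\,v+D\hat N_\Gamma(\bar y,\bar y^*)(v),\qquad h\in T_C(\bar x).\tag{2}$$

We call the linearization *exact* if every solution of (2) is such a tangent.

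Gfrerer and Outrata [8] computed $D\hat N_\Gamma$ under weak assumptions. Chieu and Hien [4] and Gfrerer and Ye [9] then showed that metric subregularity of $M(y)=q(y)-\mathbb R^l_-$ at $(\bar y,0)$ suffices. **We assume this subregularity throughout.**

To pass from $\hat N_\Gamma$ to $S$, [8, Theorem 5] imposes two further hypotheses. The first is the nondegeneracy condition

$$\nabla_xF\,P+\operatorname{span}\{\nabla q_i(\bar y)^T\mid i\in\bar I^+\}=\mathbb R^m.\tag{3}$$

Here $P$ is a subspace with $T_C(\bar x)+P\subset T_C(\bar x)$, and $\bar I^+$ collects the constraints for which some Lagrange multiplier is positive. The second hypothesis is metric subregularity of the whole system (1), which cannot be read off from the linearization.

Later work keeps a hypothesis of the second kind. Sufficient conditions for subregularity are the subject of [9], and the sharp optimality conditions of Gfrerer [7] and of Gfrerer and Ye [10] assume the generalized Guignard condition. For polyhedral data, nondegeneracy implies metric regularity [10, Lemma 2]. For curved constraints with nonunique multipliers, it does not even imply a Hölder error bound (Example 1).

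We ask how far conditions on the linearization alone can go. The answer involves the *defect* $p$, the number of dimensions by which nondegeneracy fails. It is at most the codimension of the subspace in (3). Suppose that $T_C(\bar x)$ is a tent (Definition 2), which holds if $C$ is convex or is locally a cone with vertex $\bar x$. We prove the following.

1. If $p=0$, the linearization is exact, and the regular coderivative formula and S-stationarity conditions of [8] hold without subregularity of (1). That formula can fail for $p=1$.
2. If $p\le2$, the cone $T_C(\bar x)$ is semialgebraic, and the linearization is metrically regular, then it is exact and local minimizers are M-stationary.
3. For $p=3$, both conclusions of item 2 can fail. In our example $F$ is polynomial, $\Gamma$ is convex with a Slater point, and $C$ is a nonconvex semialgebraic cone.
4. If $C$ is convex, item 2 holds for every $p$ under the multiplier condition of [8, Theorem 3]. Without that condition, tangency still holds along directions that are 2-nondegenerate in the sense of [10].

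Fixed-point and degree arguments are a classical substitute for the implicit function theorem; see Halkin [11], Boltyanskii [2] and Pang [14]. Item 1 uses this technique. For items 2 and 4 we must show that metric regularity of the linearization *produces* a nonzero degree, and item 3 shows that in general it does not. The closest precedent known to us for item 3 is Bressan's example [3] of two sets that meet in one point although a Clarke cone of one and a Boltyanskii cone of the other are transversal. In our example both relevant cones are tents, and one of them is nonconvex.

Sections 2 and 3 contain background and auxiliary results. The positive results are proved in Section 4 and the counterexample in Section 5. Section 6 treats isolated calmness and optimality conditions.

We write $\mathbb B$ for the closed unit ball, $\Pi_Z$ for the metric projection onto $Z$, and $K^\circ$ for the polar cone. Jacobians without arguments are taken at the reference point.

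## 2. Background from variational analysis.

The symbols $T_Z$, $\hat N_Z$ and $N_Z$ denote the contingent, regular normal and limiting normal cones. The graphical derivative and the regular coderivative are generated by the first two [15]. A set $Z$ is *derivable* at $\bar z$ if $d(\bar z+\tau z,Z)=o(\tau)$ as $\tau\downarrow0$, for every $z\in T_Z(\bar z)$.

Let $G:\mathbb R^d\to\mathbb R^s$ be $C^1$, let $D\subset\mathbb R^s$ be closed, and let $\bar u\in\Omega:=G^{-1}(D)$. Put

$$\bar z=G(\bar u),\qquad A=\nabla G(\bar u),\qquad T=T_D(\bar z).$$

One always has $T_\Omega(\bar u)\subset A^{-1}T$.

**Definition 1.** Let $L$ be the largest subspace with $T+L\subset T$. The *defect* $p$ is the codimension of $A\mathbb R^d+L$. A solution $u$ of $Au\in T$ is *regular* if

$$\ker A^T\cap N_T(Au)=\{0\}.\tag{4}$$

The linearization is *regular* if $u=0$ is regular.

The nondegeneracy condition of [8, Theorem 4] is $p=0$. By the Mordukhovich criterion [15, Example 9.44], condition (4) means that $u'\mapsto Au'-T$ is metrically regular near $(u,0)$.

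We have $N_T(Au)\subset N_T(0)\subset N_D(\bar z)$ by [15, Proposition 6.27]. Hence all solutions of a regular linearization are regular, and metric regularity of $G-D$ implies regularity of the linearization.

For GE (1) we take

$$G(x,y)=\big((y,-F(x,y)),x\big),\qquad D=\operatorname{gph}\hat N_\Gamma\times C.$$

Let $\bar K=T_\Gamma(\bar y)\cap\{\bar y^*\}^\perp$, let $Q_\lambda=\nabla^2(\lambda^Tq)(\bar y)$, and let

$$\bar\Lambda=\{\lambda\in N_{\mathbb R^l_-}(q(\bar y))\mid\nabla q(\bar y)^T\lambda=\bar y^*\},\qquad \bar\Lambda(v)=\operatorname*{arg\,max}_{\lambda\in\bar\Lambda}v^TQ_\lambda v.$$

**Proposition 1** ([8, Lemmas 2, 3 and Theorem 1], [4], [9, Theorems 3, 4]).

(a) There is $\kappa$ such that, for $y\in\Gamma$ near $\bar y$, every $y^*\in\hat N_\Gamma(y)$ equals $\nabla q(y)^T\lambda$ for some $\lambda\in N_{\mathbb R^l_-}(q(y))$ with $\|\lambda\|\le\kappa\|y^*\|$.

(b) The set $\operatorname{gph}\hat N_\Gamma$ is derivable at $(\bar y,\bar y^*)$, and

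$$D\hat N_\Gamma(\bar y,\bar y^*)(v)=\{Q_\lambda v\mid\lambda\in\bar\Lambda(v)\}+N_{\bar K}(v).\tag{5}$$

(c) For $v\in\bar K$, one has $\nabla q_i(\bar y)v=0$ for $i\in\bar I^+$, and $\emptyset\ne\bar\Lambda(v')\subset\bar\Lambda(v)$ for all $v'\in\bar K$ near $v$.

Derivability along the vectors given by (5) is what the first half of the proof of [8, Theorem 1] establishes.

If $\bar\Lambda(\cdot)$ is constant on $\bar K\setminus\{0\}$, then (5) and [8, Lemma 4] give a single symmetric matrix $Q$ with

$$D\hat N_\Gamma(\bar y,\bar y^*)(v)=Qv+N_{\bar K}(v)\quad\text{for all }v.\tag{6}$$

Following [10], we call $q$ *2-nondegenerate in direction* $v\in\bar K$ if

$$\mu\in\operatorname{span}(\bar\Lambda(v)-\bar\Lambda(v)),\quad Q_\mu v\in\operatorname{span}N_{\bar K}(v)\quad\Longrightarrow\quad\mu=0.$$

This holds, for instance, when $\bar\Lambda(v)$ is a singleton.

**Proposition 2** ([5]; see also [10, Proposition 3]). Let $Z$ be a convex polyhedron, let $z^*\in N_Z(z)$, and put $K=T_Z(z)\cap\{z^*\}^\perp$. Near $(z,z^*)$, the set $\operatorname{gph}N_Z$ coincides with $(z,z^*)+\operatorname{gph}N_K$. Its regular normal cone there is $K^\circ\times K$. Its limiting normal cone is the union of the sets $(K_1-K_2)^\circ\times(K_1-K_2)$ over all faces $K_2\subset K_1$ of $K$.

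## 3. Notation and auxiliary results.

We use Boltyanskii's term "tent" without requiring convexity.

**Definition 2.** The cone $T=T_D(\bar z)$ is a *tent* if there is a continuous mapping $\pi$ from a neighborhood of $0$ in $T$ into $D$ such that $\pi(z)=\bar z+z+o(\|z\|)$.

If two sets have this property, the tangent cone to their product is the product of their tangent cones, and it is again a tent.

**Lemma 1.** Tangent cones to closed convex sets are tents. So is $T_{\operatorname{gph}\hat N_\Gamma}(\bar y,\bar y^*)$.

*Proof.* Suppose that $D$ is derivable at $\bar z$ and that a Lipschitz mapping $\rho$ sends a neighborhood of $\bar z$ into $D$, fixing the points of $D$. The functions $z\mapsto\tau^{-1}d(\bar z+\tau z,D)$ are 1-Lipschitz, so they tend to zero uniformly on $T\cap\mathbb B$. For $z\in T$ this gives

$$\|\rho(\bar z+z)-\bar z-z\|\le(1+\operatorname{Lip}\rho)\,d(\bar z+z,D)=o(\|z\|).$$

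Hence $T$ is a tent. For a convex set, take $\rho=\Pi_D$.

For the graph, Proposition 1(a) and Taylor's formula give $c>0$ with

$$\langle y^*,y'-y\rangle\le c\|y^*\|\,\|y'-y\|^2$$

for $y,y'\in\Gamma$ near $\bar y$ and $y^*\in\hat N_\Gamma(y)$. Adding two such inequalities, we obtain

$$\|y_1-y_2\|\le2\|(y_1+y_1^*)-(y_2+y_2^*)\|$$

whenever the $y_i$ are near $\bar y$, $y_i^*\in\hat N_\Gamma(y_i)$ and $\|y_i^*\|\le1/(4c)$. Thus $\Pi_\Gamma$ is single-valued and Lipschitz near $\bar y$, and $\Pi_\Gamma(y+y^*)=y$ for small normals $y^*$ at points $y$ near $\bar y$. For a sufficiently small $\alpha>0$, the mapping

$$\rho(y,y^*)=\big(y',\ y^*+\alpha^{-1}(y-y')\big),\qquad y'=\Pi_\Gamma(y+\alpha y^*),$$

has the required properties near $(\bar y,\bar y^*)$. ∎

**Lemma 2.** Let $T$ be a tent and let $Au_0\in T$. Suppose that for every $\varepsilon>0$ there are a bounded open set $O\subset\mathbb R^s$ and continuous mappings $u:\bar O\to u_0+\varepsilon\mathbb B$ and $z:\bar O\to T$ such that $Au-z\neq0$ on $\partial O$ and $\deg(Au-z,O,0)\ne0$. Then $u_0\in T_\Omega(\bar u)$.

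*Proof.* The continuous mappings $\tau^{-1}\big(G(\bar u+\tau u)-\pi(\tau z)\big)$ converge uniformly on $\bar O$ to $Au-z$ as $\tau\downarrow0$. They therefore have zeros for all small $\tau$. So $d(\bar u+\tau u_0,\Omega)\le\varepsilon\tau$ for all small $\tau$. ∎

Metric regularity provides, for each normal candidate, a direction of ascent. The next notion asks that this direction can be chosen continuously.

**Definition 3.** Let $Z\subset\mathbb R^s$ be closed and let $z_0\in Z$. A continuous mapping $\sigma:\mathbb R^s\to\mathbb R^s$ is an *ascent field* of $Z$ at $z_0$ if:

(i) on each compact set, $\sigma$ is the uniform limit as $\varepsilon\downarrow0$ of mappings $\varepsilon^{-1}(z_\varepsilon-z_0)$, where $z_\varepsilon$ is continuous with values in $Z$;

(ii) $\langle z^*,\sigma(z^*)\rangle\ge0$ for all $z^*$, with equality only if $z^*\in N_Z(z_0)$.

Ascent fields pass to products. They also pass to images under local $C^1$ diffeomorphisms: if $J$ is the Jacobian at $z_0$, use $z^*\mapsto J\sigma(J^Tz^*)$.

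**Lemma 3.** A closed convex set has an ascent field at each of its points. So does the graph of the normal-cone mapping of a convex polyhedron.

*Proof.* For convex $Z$, put $\sigma(z^*)=\Pi_Z(z_0+z^*)-z_0$ and $z_\varepsilon=z_0+\varepsilon\sigma$. Then $\langle z^*,\sigma(z^*)\rangle\ge\|\sigma(z^*)\|^2$, and $\sigma(z^*)=0$ means $z^*\in N_Z(z_0)$.

For the second assertion, by Proposition 2 it suffices to treat $Z=\operatorname{gph}N_K$ at the origin, where $K$ is a polyhedral convex cone. For $k\in K^\circ$ put

$$I(k)=K^\circ\cap(k-K^\circ).$$

This set contains $0$. The multifunction $I$ has a convex polyhedral graph, so it is Lipschitz on $K^\circ$ by Hoffman's lemma. Hence the following mapping is continuous:

$$\sigma(w^*,w)=(v,v^*),\qquad v=\Pi_K(w^*),\quad k=\Pi_{K^\circ}(w^*),\quad v^*=\Pi_{I(k)}(w).$$

The numbers $\langle v,v^*\rangle$ and $\langle v,k-v^*\rangle$ are nonpositive, and their sum is $\langle v,k\rangle=0$. Both vanish, so $(v,v^*)\in Z$. Thus (i) holds with $z_\varepsilon=\varepsilon\sigma$.

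Moreover,

$$\langle w^*,v\rangle+\langle w,v^*\rangle\ge\|v\|^2+\|v^*\|^2.$$

Suppose the left side is zero. Then $w^*=k\in K^\circ$, and $\langle w,\cdot\rangle\le0$ on $I(k)$. Let $\mathcal F$ be the face of $K^\circ$ with $k\in\operatorname{ri}\mathcal F$. Every element of $\mathcal F$ has a positive multiple in $I(k)$, so $(w^*,w)\in\mathcal F\times\mathcal F^\circ$.

By polyhedrality, $\mathcal F=N_K(v_1)$ for some $v_1\in K$. Proposition 2 gives $\hat N_Z(\tau v_1,0)=\mathcal F\times\mathcal F^\circ$ for every $\tau>0$. Letting $\tau\downarrow0$ yields $(w^*,w)\in N_Z(0,0)$. ∎

**Lemma 4.** The graph of $D\hat N_\Gamma(\bar y,\bar y^*)$ has an ascent field at a point $(v,v^*)$ of it if (6) holds or if $q$ is 2-nondegenerate in direction $v$.

*Proof.* Under (6), the graph is the image of $\operatorname{gph}N_{\bar K}$ under a linear isomorphism, and Lemma 3 applies.

In the second case fix $\lambda_0\in\bar\Lambda(v)$ and put

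$$Z_1=\bar\Lambda(v)-\lambda_0,\quad V_1=\operatorname{span}Z_1,\quad V_2=\operatorname{span}N_{\bar K}(v),\quad Z_2=T_{\bar K}(v)\cap V_2.$$

Define $c_1:\mathbb R^m\to V_1$ by $\langle c_1(v'),\mu\rangle=\frac12v'^TQ_\mu v'$ for $\mu\in V_1$, and put $c_2(v')=\Pi_{V_2}(v'-v)$.

The adjoint of the Jacobian of $(c_1,c_2)$ at $v$ is $(\mu,\nu)\mapsto Q_\mu v+\nu$. It is injective by 2-nondegeneracy. We can therefore add a linear component to obtain a local diffeomorphism $c=(c_1,c_2,c_3)$.

By Proposition 1(c), for $v'$ near $v$ the right side of (5) equals

$$Q_{\lambda_0}v'+\nabla c(v')^T\Big(N_{Z_1}^{-1}(c_1(v'))\times N_{Z_2}(c_2(v'))\times\{0\}\Big),$$

where normal cones to $Z_i$ are taken in $V_i$. Thus the graph is locally a diffeomorphic image of the product of $\operatorname{gph}N_{Z_1}$, $\operatorname{gph}N_{Z_2}$ and a subspace. Lemma 3 applies again. ∎

## 4. Chain rules and derivatives of the solution map.

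We begin with the general system $G(u)\in D$. No subregularity of $G-D$ is assumed.

**Theorem 1.** Assume that $T=T_D(\bar z)$ is a tent.

(a) If $p=0$, then $T_\Omega(\bar u)=A^{-1}T$ and $\hat N_\Omega(\bar u)=A^T\hat N_D(\bar z)$.

(b) A regular solution $u_0$ belongs to $T_\Omega(\bar u)$ in each of the following cases:

- $p=1$;
- $p=2$ and $T$ is semialgebraic;
- $T$ has an ascent field at $Au_0$.

*Proof.* Put $R=A\mathbb R^d+L$ and $E=R^\perp$, so that $\dim E=p$. Choose linear mappings $R_1:R\to\mathbb R^d$ and $R_2:R\to L$ with $AR_1\xi-R_2\xi=\xi$. For a solution $u_0$, define

$$Y=\{(u,e)\in\mathbb R^d\times E\mid Au+e\in T\},\qquad Y_\varepsilon=Y\cap\big((u_0,0)+\varepsilon\mathbb B\big).$$

Suppose that for all small $\varepsilon$ we have a continuous mapping $\theta\mapsto(\hat u(\theta),e(\theta))$ from the unit ball of $E$ into $Y_\varepsilon$, such that $e$ has no zero on the boundary and has nonzero degree. For $\xi$ in a small ball of $R$, put

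$$u=\hat u(\theta)+R_1\xi,\qquad z=A\hat u(\theta)+e(\theta)+R_2\xi\in T.$$

Then $Au-z=\xi-e(\theta)$ has nonzero degree on the product of the two balls. Lemma 2 gives $u_0\in T_\Omega(\bar u)$.

*The case $p=0$.* There is no variable $\theta$, and the preceding argument applies to every solution $u_0$. Hence $T_\Omega(\bar u)=A^{-1}T$.

Let $u^*\in(A^{-1}T)^\circ$. It vanishes on the subspace $A^{-1}L$. So the rule $\langle z^*,Au+\ell\rangle=\langle u^*,u\rangle$, for $\ell\in L$, defines a vector $z^*$ with $A^Tz^*=u^*$. If $Au+\ell\in T$, then $Au\in T$ and $\langle u^*,u\rangle\le0$. Thus $z^*\in T^\circ=\hat N_D(\bar z)$. The opposite inclusion is immediate, and (a) follows.

*Lifting of paths.* Let $u_0$ be regular. Metric regularity gives $\kappa,\delta>0$ with the following property. If $(u,e)\in Y$, $\|u-u_0\|\le\delta$ and $e'\in E\cap\delta\mathbb B$, then there is $u'$ with $(u',e')\in Y$ and $\|u'-u\|\le\kappa\|e'-e\|$.

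Consider a 1-Lipschitz path $e:[0,\beta]\to E$ with $e(0)=0$ and $(1+\kappa)\beta\le\delta$. Starting from $u_0$, apply this property successively along a partition of $[0,\beta]$ and interpolate linearly. The resulting paths are $\kappa$-Lipschitz. As the mesh tends to zero, the Arzelà–Ascoli theorem and closedness of $Y$ give a $\kappa$-Lipschitz path $\hat u$ with $\hat u(0)=u_0$ and $(\hat u,e)\in Y$ throughout.

*The case $p=1$.* Lift two short segments that leave $0\in E$ in opposite directions, and join the lifts at $(u_0,0)$. This gives a path in $Y_\varepsilon$ whose $e$-component has opposite signs at the two ends.

*The case $p=2$.* Now $Y$ is semialgebraic. By the local conic structure theorem, $Y_\varepsilon$ is contractible for all small $\varepsilon$ [1, Theorem 9.3.6]. Fix such an $\varepsilon\le\delta$. By Hardt's triviality theorem [1, Theorem 9.3.2], there is an integer $k$ such that every fiber of the projection $Y_\varepsilon\to E$ has at most $k$ connected components. These components are path connected.

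Choose $r>0$ with $(1+\kappa)(1+2\pi k)r\le\varepsilon$. Lift the path that runs from $0$ to a point $e_0$ of norm $r$ and then goes $k$ times around the circle of radius $r$. The lift stays in $Y_\varepsilon$ and visits the fiber over $e_0$ at $k+1$ times. Two of these visits lie in the same component of the fiber.

Take the part of the lift between these two visits and close it by a path inside that fiber. We obtain a loop in $Y_\varepsilon$ whose $e$-component avoids zero and has nonzero winding number. Since $Y_\varepsilon$ is contractible, the loop extends to the disc, as required.

*The case of an ascent field $\sigma$.* On the unit ball of $\mathbb R^s$ put $u(z^*)=u_0-\varepsilon A^Tz^*$ and $z=z_\varepsilon$. As $\varepsilon\downarrow0$, uniformly on the unit sphere,

$$\varepsilon^{-1}\langle z^*,Au(z^*)-z_\varepsilon(z^*)\rangle\to-\|A^Tz^*\|^2-\langle z^*,\sigma(z^*)\rangle.$$

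The limit is continuous, and it is negative by (4). For small $\varepsilon$, the mapping $Au-z$ therefore has degree $(-1)^s$, and Lemma 2 applies. ∎

**Theorem 2.** Assume that $M$ is metrically subregular at $(\bar y,0)$ and that $T_C(\bar x)$ is a tent.

(a) The defect $p$ is at most the codimension of the left side of (3). Under (6), the summand $(\nabla_yF+Q)(\bar K\cap-\bar K)$ may be added to that side.

(b) If $p=0$, the linearization (2) is exact and

$$\hat N_{\operatorname{gph}S}(\bar x,\bar y)=A^T\Big(\hat N_{\operatorname{gph}\hat N_\Gamma}(\bar y,\bar y^*)\times\hat N_C(\bar x)\Big).\tag{7}$$

(c) A regular solution $(h,v)$ of (2) is tangent to $\operatorname{gph}S$ in each of the following cases:

- $p=1$;
- $p=2$ and $T_C(\bar x)$ is semialgebraic;
- $C$ is convex, and either (6) holds or $q$ is 2-nondegenerate in direction $v$.

*Proof.* By Lemma 1, the cone $T=T_{\operatorname{gph}\hat N_\Gamma}(\bar y,\bar y^*)\times T_C(\bar x)$ is a tent.

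Let $L_0$ be the span in (3). By Proposition 1(b) and (c), the subspace $L$ contains $(\{0\}\times L_0)\times P$. Under (6) it also contains $((v,Qv),0)$ for every $v\in\bar K\cap-\bar K$. The surjection

$$((v,v^*),h)\mapsto v^*+\nabla_yF\,v+\nabla_xF\,h$$

has the range of $A$ as its kernel. So $p$ is the codimension of the image of $L$, which proves (a).

The first factor of $T$ is semialgebraic by (5) and the Tarski–Seidenberg theorem. Parts (b) and (c) now follow from Theorem 1 and Lemmas 3 and 4. ∎

In particular, when $T_C(\bar x)$ is a tent, subregularity of $G-D$ can be deleted from Theorems 5, 6 and 8 of [8].

Our main examples use the convex sets

$$\Gamma_k=\{(a,b,t)\in\mathbb R^k\times\mathbb R\times\mathbb R\mid \pm a_i\le b\ (i=1,\dots,k),\ \ t^2\le b\},$$

with $\bar y=0$ and $\bar y^*=(0,-1,0)$. Slater's condition holds. Equal weights on all constraints form a multiplier, so the span in (3) is the $(a,b)$-space.

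**Lemma 5.** The tangent cone to $\operatorname{gph}N_{\Gamma_k}$ at $(\bar y,\bar y^*)$ is the subspace

$$\{(a,b,t;a^*,b^*,t^*)\mid a=0,\ b=0,\ t^*=2t\}.$$

Every limiting normal $(w^*,w)$ to this graph at $(\bar y,\bar y^*)$ satisfies $w^*_t+2w_t=0$.

*Proof.* The normals to $\Gamma_k$ have the form

$$a^*=\lambda^+-\lambda^-,\qquad b^*=-\lambda_0-\sum_i(\lambda_i^++\lambda_i^-),\qquad t^*=2\lambda_0t,$$

with nonnegative multipliers satisfying complementarity.

Near $\bar y^*$, the number $\gamma=-b^*-\|a^*\|_1$ is close to one. If $b>0$, then $\lambda_i^+\lambda_i^-=0$ for all $i$, so $\lambda_0=\gamma>0$ and $b=t^2$. If $b=0$, then $a=0$ and $t=t^*=0$. Consequently the graph consists locally of the points

$$(t^2\hat a,\ t^2,\ t;\ a^*,\ b^*,\ 2\gamma t),\qquad \hat a\in[-1,1]^k,\quad a^*\in N_{[-1,1]^k}(\hat a).$$

Every $a^*$ admits such an $\hat a$, so the first assertion follows.

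Varying $t$ alone gives a smooth curve in the graph through each of these points. Regular normals are orthogonal to its velocity $(2t\hat a,2t,1;0,0,2\gamma)$. This velocity tends to $(0,0,1;0,0,2)$ at the reference point, which proves the second assertion. ∎

**Example 1** (nondegeneracy does not imply subregularity). Let $\Gamma=\Gamma_1$, $C=\mathbb R$ and $F(x,y)=(\omega(a),1,-x)$, where $\omega(a)=a\,e^{-1/a^2}$ and $\omega(0)=0$. Condition (3) holds at the origin.

Every normal satisfies $a^*a\ge0$, so every solution has $a=0$. The point $x=2t$, $y=(t^2,t^2,t)$ therefore has distance at least $t^2$ from $\operatorname{gph}S$. Since $(0,-1,2t)\in N_\Gamma(y)$, its residual is at most $\omega(t^2)$. Thus no Hölder error bound holds, while Theorem 2(b) applies. △

**Example 2** (formula (7) can fail for $p=1$). Let $\Gamma=\mathbb R^2_+$, $C=\mathbb R$ and $F(x,y)=y-(x,x)$. At the origin $p=1$, and the linearization is regular by Proposition 2.

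All solutions have $y_1=y_2$, so $(0,1,-1)$ is a regular normal to $\operatorname{gph}S$. It is positive on $u=(0,1,0)$. But $Au\in\operatorname{conv}T$, so every element of the right side of (7) is nonpositive on $u$. △

**Example 3** (the tent assumption cannot be dropped). Let $\Gamma=\mathbb R$, $F(x,y)=x_2$ and $C=\{x\in\mathbb R^2\mid|x_2|\ge x_1^2\}$. Then $T_C(0)=\mathbb R^2$ and $p=0$. The direction $h=(1,0)$ solves (2), although $S(x)=\emptyset$ for $x\ne0$. △

## 5. A counterexample with defect three.

Identify $\mathbb R^4$ with $\mathbb C^2$ and $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Define the homogeneous Hopf map and a winding map by

$$H(\zeta)=\frac{(2\zeta_1\bar\zeta_2,\ |\zeta_1|^2-|\zeta_2|^2)}{\|\zeta\|},\qquad W(\zeta)=\Big(\frac{\zeta_1^2}{|\zeta_1|},\ \zeta_2\Big),$$

extending both by continuity. Put

$$\varphi=H\circ W:\mathbb R^4\to\mathbb R^3,\qquad \Phi(\zeta,r)=(\varphi(\zeta),r)\in\mathbb R^4.$$

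All these mappings are semialgebraic, Lipschitz and positively homogeneous, and they preserve norms.

**Lemma 6.** For all $\zeta$ and $e$, one has $d(\zeta,\varphi^{-1}(e))\le\|\varphi(\zeta)-e\|$.

*Proof.* This inequality is preserved under composition, so it suffices to prove it for $W$ and for $H$. If the point or the target is zero, it follows from surjectivity and preservation of norms.

For the first component of $W$, let the point be $\rho e^{i\theta}$ and the target be $\rho'e^{i(2\theta+\alpha)}$, with $|\alpha|\le\pi$. The preimage $\rho'e^{i(\theta+\alpha/2)}$ halves the angle and keeps both norms. So the distance does not increase.

For $H$ and unit vectors $\zeta,\zeta'$, direct computation gives

$$\langle H(\zeta),H(\zeta')\rangle=2|\langle\zeta,\zeta'\rangle_{\mathbb C}|^2-1.$$

The map $H$ is onto and is invariant under multiplication by unit complex numbers. We may thus choose a preimage $\zeta'$ of the normalized target with $\langle\zeta,\zeta'\rangle_{\mathbb C}=\cos\beta$ and $0\le\beta\le\pi/2$. The images then form the angle $2\beta$. Again the angle is halved, and rescaling gives the assertion. ∎

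So $\Phi$ is globally metrically regular. Nevertheless, a bounded continuous perturbation can remove all its zeros. Write $\Pi=\Pi_{[-1,1]^4}$.

**Lemma 7.** There is a polynomial mapping $\psi:\mathbb R^5\to\mathbb R^4$ such that

$$\Phi(\xi)+\Pi(\psi(\xi))\ne0\qquad\text{for all }\xi\in\mathbb R^5.$$

*Proof.* The restriction of $\Phi$ to unit spheres is the composition of $W\times\mathrm{id}:S^4\to S^4$ and $H\times\mathrm{id}:S^4\to S^3$. The first map is an iterated suspension of the double covering of the circle, so it has degree two. The class of $\Phi$ is therefore twice an element of $\pi_4(S^3)$. This group has order two [12, Corollary 4J.4], so the restriction is null-homotopic.

Consequently there is a continuous $g:\mathbb R^5\to\mathbb R^4$ with $g(\xi)=\Phi(\xi)$ for $\|\xi\|\ge\frac12$ and $\|g(\xi)\|=\frac12$ for $\|\xi\|\le\frac12$. Then $\|g\|\ge\frac12$ everywhere, and $g-\Phi$ takes values in $[-1,1]^4$.

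Choose a polynomial mapping $\psi$ with $\|\psi-(g-\Phi)\|\le\frac14$ on $3\mathbb B$. Since $\Pi$ is nonexpansive, on this ball we have

$$\|\Phi+\Pi\circ\psi\|\ge\|g\|-\tfrac14\ge\tfrac14.$$

Outside the ball, $\|\Phi(\xi)+\Pi(\psi(\xi))\|\ge\|\xi\|-2>1$. ∎

The set $\Gamma_4$ allows us to insert this perturbation at the scale $b$, where the linearization does not detect it. For an objective $f$, we call the reference point *M-stationary* if $0\in\nabla f^T+A^TN_D(\bar z)$.

**Theorem 3.** There is a GE (1) with $n=9$, $m=10$, polynomial $F$ and reference point $(0,0)$ that has the following properties.

(a) The set $\Gamma$ is given by eight linear inequalities and one convex quadratic inequality. Slater's condition and (6) hold.

(b) The set $C$ is a semialgebraic cone and the graph of a Lipschitz mapping. In particular, $T_C(0)=C$ is a tent.

(c) The linearization is regular and has defect three.

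(d) $S(x)=\emptyset$ for every $x\ne0$, although (2) has a solution with $h\ne0$.

(e) The origin is a global minimizer of a linear function on $\operatorname{gph}S$ but is not M-stationary.

*Proof.* Write

$$x=(\zeta,r,e,\vartheta)\in\mathbb R^4\times\mathbb R\times\mathbb R^3\times\mathbb R,\qquad y=(a,b,t,\eta)\in\mathbb R^4\times\mathbb R\times\mathbb R\times\mathbb R^4.$$

Put $C=\{x\mid e=\varphi(\zeta)\}$ and $\Gamma=\Gamma_4\times\mathbb R^4$. Take $\psi$ from Lemma 7 and an integer $j\ge\max\{1,\deg\psi\}$. Define

$$F(x,y)=\Big(b^ja-b^{j+1}\psi\big((\zeta,r)/b\big),\quad 1,\quad-\vartheta,\quad(e,r)+a\Big).$$

The first component is a homogeneous polynomial of degree $j+1\ge2$. Hence $\bar y^*=(0,-1,0,0)$, and that component has zero Jacobian at the origin. By Lemma 5,

$$T_{\operatorname{gph}\hat N_\Gamma}(0,\bar y^*)=\{a=0,\ b=0,\ t^*=2t,\ \eta^*=0\}.\tag{8}$$

Assertions (a) and (b) follow.

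*Regularity.* Let $((w^*,w),x^*)\in\ker A^T\cap N_T(0)$. Then $x^*=\nabla_xF^Tw$ and $w^*=\nabla_yF^Tw$. Orthogonality to the subspace (8) gives $w_a=0$ and $w_b=0$. Writing $w_\eta=(w_e,w_r)$, we have

$$x^*=(0,w_r,w_e,-w_t)\in N_C(0).$$

The variables $r$ and $\vartheta$ are free in $C$, so $w_r=w_t=0$. Also $(0,w_e)\in N_{\operatorname{gph}\varphi}(0,0)$. Lemma 6 and the Mordukhovich criterion give $w_e=0$. Thus $w$, $w^*$ and $x^*$ all vanish.

*The solutions.* Suppose that $(x,y)$ solves (1) with $b>0$, and put $\xi=(\zeta,r)/b$. The first block of the GE implies

$$b^j\big(b\psi(\xi)-a\big)\in N_{[-b,b]^4}(a).$$

Hence $a=b\,\Pi(\psi(\xi))$. The last block now reads

$$0=(e,r)+a=b\big(\Phi(\xi)+\Pi(\psi(\xi))\big),$$

which contradicts Lemma 7.

So every solution has $b=0$, and therefore $a=0$ and $t=0$. The third block gives $\vartheta=0$, and the last gives $(e,r)=0$. Since $\|\zeta\|=\|e\|$, we obtain $x=0$.

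On the other hand, (8) shows that $h=(0,0,0,2)$ and $v=(0,0,1,0)$ solve (2). This proves (d).

*The defect.* Let $P$ be the $(r,\vartheta)$-plane. The left side of (3) is spanned by the $a$-, $b$-, $t$- and $\eta_4$-axes, so $p\le3$. By (d) and Theorem 2, $p\le2$ is impossible. This completes (c).

*Stationarity.* By (d), the origin minimizes $f=\vartheta$ on $\operatorname{gph}S$. The $\vartheta$-component of the M-stationarity condition is $1+w_t=0$, and its $t$-component is $w_t^*=0$. These contradict the relation $w^*_t+2w_t=0$ of Lemma 5. ∎

**Remark 1.** The example needs both the curved constraint and the nonconvexity of $C$. If $q$ is affine and $C$ is a cone with vertex $\bar x$, then $D$ coincides locally with $\bar z+T$, and a regular linearization implies metric regularity of $G-D$. If $C$ is convex and (6) holds, Theorem 2(c) applies.

**Remark 2.** On spheres, $\varphi$ represents twice a generator of $\pi_3(S^2)\cong\mathbb Z$. So the three degenerate equations $\varphi(\zeta)=0$, taken alone, stay solvable under all bounded continuous perturbations. The obstruction disappears only after the nondegenerate equation $r=0$ is adjoined.

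## 6. Applications.

### 6.1. Isolated calmness.

By Levy's criterion [13], $S$ is isolatedly calm at $(\bar x,\bar y)$ exactly when $DS(\bar x,\bar y)(0)=\{0\}$. Whenever Theorem 2 yields exactness, isolated calmness is therefore equivalent to the implication

$$0\in(\nabla_yF+Q_\lambda)v+N_{\bar K}(v),\quad\lambda\in\bar\Lambda(v)\quad\Longrightarrow\quad v=0.$$

In [8, Theorem 7], necessity of this condition is derived from surjectivity of $\nabla_xF$. Condition (3) already suffices.

### 6.2. Stationarity conditions for MPECs.

**Theorem 4.** Under the assumptions of Theorem 2, let $(\bar x,\bar y)$ be a local minimizer of a $C^1$ function $f$ on $\operatorname{gph}S$.

(a) If $p=0$, the point is S-stationary, that is, $0\in\nabla f^T+A^T\hat N_D(\bar z)$.

(b) Let the linearization be regular. Suppose that $p=1$, or that $p=2$ and $T_C(\bar x)$ is semialgebraic, or that $C$ is convex and (6) holds. Then $0\in\nabla f^T+A^TN_T(0)$. In particular, the point is M-stationary.

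*Proof.* We have $-\nabla f^T\in\hat N_{\operatorname{gph}S}(\bar x,\bar y)$, so (a) follows from (7). In case (b) the linearization is exact by Theorem 2(c). Hence [15, Theorem 6.14] gives

$$\hat N_{\operatorname{gph}S}(\bar x,\bar y)=\hat N_{A^{-1}T}(0)\subset A^TN_T(0).\qquad∎$$

For convex $C$ and under (6), Proposition 2 makes part (b) explicit. There are faces $K_2\subset K_1$ of $\bar K$ and a vector $w\in K_2-K_1$ with

$$0\in\nabla_xf^T+\nabla_xF^Tw+N_C(\bar x),\qquad 0\in\nabla_yf^T+(\nabla_yF+Q)^Tw+(K_1-K_2)^\circ.$$

Regularity means that, for every such pair of faces, this system with $\nabla f=0$ has only the solution $w=0$. Thus the critical face condition of [5] is a constraint qualification in this setting, even when (1) has no error bound.

## 7. Conclusion.

For parameter sets with semialgebraic tents, the defect determines how far the chain rules of [8] extend without subregularity of the GE. The regular coderivative formula holds for defect zero and can fail for defect one. With a regular linearization, exactness and M-stationarity hold up to defect two and can fail for defect three.

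Our counterexample has a nonconvex parameter set. We do not know whether a regular linearization can be inexact when $C$ is convex. By Theorem 2, for polyhedral convex $C$ this would require defect at least three, failure of (6), and a direction in which $q$ is not 2-nondegenerate.
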